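# The exact range of validity of the replica-symmetric formula for lattice-gas Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the log partition function of a large Restricted Boltzmann Machine (RBM) with $\{0,1\}$ units and independent Gaussian couplings and biases. Using the replica trick, Hoyle predicted its mean, its variance and a stability threshold. We determine, for all parameter values, exactly when the predicted mean is correct. The largest replica-symmetric saddle-point value is always an upper bound, and it is attained if and only if an explicit inequality in two real variables holds. When the mean biases are non-negative, this inequality is equivalent to Hoyle's stability condition. For general biases it is strictly stronger: we construct RBMs whose only saddle-point is stable and yet gives the wrong free energy. We prove the conjectured uniqueness of the saddle-point for zero mean biases, and disprove it in general. Finally, we prove the predicted variance and a central limit theorem wherever the mean is correct, provided the biases have positive variance and a single saddle-point dominates.

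## 1. Introduction

A Restricted Boltzmann Machine is a probabilistic model with a visible and a hidden layer, in which only units in different layers interact. Its likelihood involves a partition function $Z$ that is expensive to compute, so closed formulae for $\log Z$ are valuable, provided one knows when to trust them. With random parameters an RBM is a bipartite spin glass, and replica-symmetric formulae for $\pm1$ units are well known [2]. Machine learning mostly uses $\{0,1\}$, or lattice-gas, units. Independent parameters then define a different ensemble, as Russo [3] noted for the Sherrington–Kirkpatrick (SK) model. Hoyle [1] carried out the non-rigorous replica calculation for the lattice-gas RBM, including the analogue of the de Almeida–Thouless (AT) stability condition [4].

Rigorous work on bipartite models is hampered by the non-convexity of their covariance. High-temperature results include the central limit theorem of Dey and Wu [5] for Ising spins, and the work of Chen and Issa [6]. The free energy at all temperatures was identified in 2026: for centred Ising spins by Chen, Issa and Mourrat [7], with external fields by Boursier and Mourrat [8], and for general spins by Boursier, Chen, Ho, Issa and Mourrat [9]. The last result covers our model and is our starting point. It is a variational formula over infinite-dimensional spaces of paths, and leaves open where that formula reduces to the replica-symmetric one.

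The corresponding question has been answered for some convex Ising models. In the SK model the AT condition is necessary, by Toninelli [10], and sufficient, by Lopatto [12], who used a criterion of Jagannath and Tobasco [11]. Centred Gaussian fields were treated by Chen [13] and, for positive semi-definite multi-species models, by Kim [14]. The AT condition can be insufficient in mixed $p$-spin models [15], and in the Ghatak–Sherrington model at fixed self-overlap [16]. None of these results applies to the lattice-gas RBM, which is non-convex and has self-overlaps that are free to vary.

## 2. Lattice-gas RBMs

There are $N$ visible and $M$ hidden units, with $M/N\to\alpha>0$, and

$$
Z=\sum_{n\in\{0,1\}^N}\sum_{m\in\{0,1\}^M}\exp\Big(\sum_{i,j}n_iJ_{ji}m_j+\sum_i v_in_i+\sum_j h_jm_j\Big).\tag{1}
$$

The parameters $J_{ji}\sim\mathcal N(0,\tilde\sigma_J^2/N)$, $v_i\sim\mathcal N(\mu_v,\sigma_v^2)$ and $h_j\sim\mathcal N(\mu_h,\sigma_h^2)$ are independent. We abbreviate $b=\tilde\sigma_J^2>0$ and $a=\alpha b$. The limit $F=\lim N^{-1}\mathbb E\log Z$ exists (Appendix A).

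Write $\ell(x)=\log(1+e^x)$ and $S=\ell'$, so that $S'=S(1-S)$. Let $\mathcal H$ be the binary entropy and $z$ a standard Gaussian variable. To $\omega=(l,p,q,r)\in[0,1]^4$ we associate fields $X_v\sim\mathcal N(\theta_v,s_v)$ and $X_h\sim\mathcal N(\theta_h,s_h)$, where

$$
\theta_v=\mu_v+\tfrac a2(p-r),\quad s_v=\sigma_v^2+ar,\qquad \theta_h=\mu_h+\tfrac b2(l-q),\quad s_h=\sigma_h^2+bq .
$$

A *saddle-point* is a solution of

$$
l=\mathbb ES(X_v),\quad q=\mathbb ES(X_v)^2,\qquad p=\mathbb ES(X_h),\quad r=\mathbb ES(X_h)^2.\tag{2}
$$

Hoyle's predictions for $F$ and for $\lim N^{-1}\operatorname{Var}(\log Z)$ are the saddle-point values of

$$
\Phi(\omega)=\tfrac a2(qr-lp)+\mathbb E\ell(X_v)+\alpha\,\mathbb E\ell(X_h),\tag{3}
$$

$$
V(\omega)=\operatorname{Var}\ell(X_v)+\alpha\operatorname{Var}\ell(X_h)-aqr.\tag{4}
$$

Eq. (2) says that $\nabla\Phi=0$. At a saddle-point put $\chi_v=\mathbb ES'(X_v)=l-q$ and $K_v=\mathbb ES'(X_v)^2$, and define $\chi_h,K_h$ likewise. Hoyle's stability condition, with the threshold included, is

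$$
ab\,K_vK_h\le1.\tag{AT}
$$

By Brouwer's theorem the saddle-points form a non-empty compact subset of $(0,1)^4$. Let $\Phi^*$ be the largest value of $\Phi$ on this set, and call a saddle-point *dominant* if it attains $\Phi^*$. On numerical evidence, Hoyle suggested that there is only ever one saddle-point.

Four questions arise. For which parameters is Eq. (3) correct? Is (AT) the true boundary of that region? Is the saddle-point unique? Is Eq. (4) correct? We take them in turn in Sections 3 to 6.

## 3. A global stability criterion

Fix a saddle-point. In statements about a single layer we drop the subscripts, and write $l=\mathbb ES(X)$ and $q=\mathbb ES(X)^2$. Consider the diffusion

$$
dX_t=\big(S(X_t)-\tfrac12\big)dt+dW_t,\qquad X_0=X,
$$

with $W$ an independent Brownian motion. Itô's formula gives $dS(X_t)=S'(X_t)\,dW_t$. The diffusion is the Doob transform of Brownian motion by $\cosh(x/2)$, so

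$$
Q(t):=\mathbb ES(X_t)^2-q=\chi-\mathbb ES'(X_t)=\chi-\frac{e^{-t/8}}4\,\mathbb E\Big[\operatorname{sech}\frac X2\,\operatorname{sech}\frac{X+\sqrt t\,z}2\Big].\tag{5}
$$

Thus $Q$ increases from $0$ to $\chi$, with $Q'(t)=\mathbb ES'(X_t)^2$ and $Q'(0)=K$. For $x\ge0$ define

$$
\Lambda(x)=\sup_{t\ge0}\Big\{tx-\int_0^tQ\Big\}.
$$

This function is continuous on $[0,\chi]$ and infinite beyond $\chi$, and $\Lambda'=Q^{-1}$ on $[0,\chi)$. Since $\frac d{dt}\mathbb E\mathcal H(S(X_t))=-\frac12\mathbb ES'(X_t)$, we also have

$$
\Lambda(\chi)=2\,\mathbb E\mathcal H(S(X)).\tag{6}
$$

We call the saddle-point *globally stable* if

$$
\Lambda_v(x)+\alpha\Lambda_h(y)\ge a\,xy\qquad\text{for all }x,y\ge0.\tag{GS}
$$

As $\Lambda(x)=x^2/(2K)+o(x^2)$, (GS) implies (AT). Condition (GS) is a two-layer counterpart of the criterion in [11]. Potentials of the same form arise in rank-one matrix estimation [17].

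**Theorem 1.** *For all values of $\alpha,\tilde\sigma_J,\mu_v,\mu_h,\sigma_v,\sigma_h$ we have $F\le\Phi^*$. Equality holds if and only if some dominant saddle-point is globally stable.*

The proof starts at fixed occupancies. Let $f_N(l,p)$ be $N^{-1}\mathbb E\log$ of the sum in Eq. (1) restricted to $\sum n_i=Nl$ and $\sum m_j=Mp$. For $0<l<1$ and $s\ge0$, let $\theta(l,s)$ solve $\mathbb ES(\theta+\sqrt s z)=l$. With this value of $\theta$, put

$$
g(l,s)=\mathbb E\ell(\theta+\sqrt sz)-\theta l,\qquad \Gamma_l(s)=\mathbb ES(\theta+\sqrt sz)^2\in[l^2,l).
$$

Finally, set

$$
\Psi(\omega)=\tfrac a2(l-q)(p-r)+\mu_vl+g(l,s_v)+\alpha\big[\mu_hp+g(p,s_h)\big].
$$

Substitution shows that $\Psi=\Phi$ at every saddle-point. The following is proved in Appendix A.

**Proposition 1.** *The functions $f_N$ converge uniformly to a continuous function $f$ on $[0,1]^2$, and $F=\max f$. Moreover:*

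1. *$f(l,p)\le\max_{q\in[0,1]}\Psi(l,p,q,r)$ for all $l,p\in(0,1)$ and $r\in[0,1]$.*
2. *At a globally stable saddle-point, $f(l,p)\ge\Phi(\omega)$.*
3. *At any other saddle-point, $f(l,p)<\Phi(\omega)$.*

The maximiser of $f$ need not come from a saddle-point, and saddle-points need not maximise $\Psi$. We connect the two by a shooting argument of mountain-pass type.

**Proof of Theorem 1.** Let $(l_*,p_*)$ maximise $f$. We first show that it lies in $(0,1)^2$. By Jensen's inequality over $n$, $f_N(l,p)$ is at least $N^{-1}\log\binom N{Nl}$ plus the free energy obtained by freezing every $n_i$ at the value $l$. The latter is Lipschitz in $l$, uniformly in $N$, and equals $f_N$ at $l_0\in\{0,1\}$. Hence

$$
f(l,p)\ge f(l_0,p)+\mathcal H(l)-C|l-l_0|,
$$

which excludes $l_*=l_0$. The same argument applies to $p_*$.

Differentiation gives

$$
\begin{aligned}
\partial_l\Psi&=\theta_v-\theta(l,s_v),&\partial_p\Psi&=\alpha\big(\theta_h-\theta(p,s_h)\big),\\
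\partial_q\Psi&=\tfrac a2\big(r-\Gamma_p(s_h)\big),\qquad&\partial_r\Psi&=\tfrac a2\big(q-\Gamma_l(s_v)\big).
\end{aligned}\tag{7}
$$

So the critical points of $\Psi$ are exactly the saddle-points.

The function $\theta(\cdot,s)$ is strictly increasing, and so is $\Gamma_l$. To see the latter, take $s_1<s_2$. The increasing functions $u_k(z)=S(\theta(l,s_k)+\sqrt{s_k}z)$ have equal means and cross once, at height $c$ say. Therefore

$$
\mathbb E(u_2^2-u_1^2)=\mathbb E(u_2-u_1)(u_2+u_1-2c)>0 .
$$

It follows from Eq. (7) that $\Psi$ is strictly concave in each of its four variables separately.

Choose $\delta>0$ so that $(\delta,1-\delta)$ contains $l_*$, $p_*$ and all values of $\mathbb ES(X_v)$ and $\mathbb ES(X_h)$ for $\omega\in[0,1]^4$. On the box $[\delta,1-\delta]^2\times[0,1]^2$, let $\mathcal A$ be the map that maximises $\Psi$ over $q,r,l,p$ in turn. It is continuous, and it strictly increases $\Psi$ unless no coordinate moves. By Eq. (7), it maps each of the disjoint, relatively open sets

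$$
O_0=\{q,r<\delta^2\},\qquad O_1=\{q,r>1-\delta\}
$$

into itself.

For $r\in[0,1]$ let $q(r)$ maximise $\Psi(l_*,p_*,\cdot,r)$. The continuous curve $\omega(r)=(l_*,p_*,q(r),r)$ starts in $O_0$ and ends in $O_1$. The values of $r$ whose orbit under $\mathcal A$ enters $O_0$, and those whose orbit enters $O_1$, form two disjoint non-empty open subsets of $[0,1]$. By connectedness, some $\omega_0=\omega(r_0)$ has an orbit that avoids both sets.

Let $\omega_\infty$ be an accumulation point of this orbit. Then $\omega_\infty\notin O_0\cup O_1$. Also $\Psi(\mathcal A\omega_\infty)=\Psi(\omega_\infty)$, so each coordinate of $\omega_\infty$ is optimal given the others. If one of $q,r$ were $0$ or $1$, Eq. (7) would force the other to take the same value, which is excluded. The coordinates $l,p$ are interior by the choice of $\delta$. Hence $\omega_\infty$ is a saddle-point, and Proposition 1(1) gives

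$$
F=f(l_*,p_*)\le\Psi(\omega_0)\le\Psi(\omega_\infty)\le\Phi^*.
$$

If $F=\Phi^*$, the orbit is constant. Then $\omega_0$ is a dominant saddle-point with $f(l_*,p_*)=\Phi(\omega_0)$, and it is globally stable by Proposition 1(3). The converse is Proposition 1(2). ∎

## 4. Equivalence of the global and local stability thresholds

We now identify large regions in which Hoyle's threshold is exact.

**Theorem 2.** *Suppose that one of the following holds:*

- *(a) $\mu_v\ge0$ and $\mu_h\ge0$;*
- *(b) $|\mu_v|\le\sigma_v^2/2$ and $|\mu_h|\le\sigma_h^2/2$.*

*Then (GS) and (AT) are equivalent at every saddle-point. Consequently, $F=\Phi^*$ if and only if some dominant saddle-point satisfies (AT).*

We need some single-layer estimates. The Doob transform, and the division into cases by the ratio of the field's mean to its variance, also appear in Lopatto's treatment of the SK model [12]. The new difficulty is that the two layers may fall into different cases.

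**Lemma 1.** *Let $X\sim\mathcal N(\theta,s)$ with $s>0$, and put $\kappa=\theta/s$.*

1. *$Q'(t)\le\chi/4$ and $Q'(t)\le Ke^t$.*
2. *If $|\kappa|\le\frac12$, then $Q'\le K(1-Q/\chi)$.*
3. *If $\kappa\ge-\frac12$, then $q\ge\chi$. If $\kappa\le-\frac12$, then $q\le\chi$.*
4. *If $\kappa\ge\frac12$, then $s\chi\le2q$ and $s^2\chi\le16q$.*
5. *If $\kappa\ge0$, then $\sqrt s\,\chi\le q$.*

**Proof.** (1) The first bound follows from $S'\le\frac14$. For the second, Itô's formula gives $Q''(t)=\mathbb E[S'(X_t)^2(1-6S'(X_t))]\le Q'(t)$.

(2) After symmetrising the density of $X$ in Eq. (5), $\chi-Q(t)$ is a constant multiple of

$$
e^{-t/8}\int e^{-x^2/(2s)}\,\frac{\cosh\kappa x}{\cosh(x/2)}\;\mathbb E\operatorname{sech}\frac{x+\sqrt tz}2\,dx .
$$

For $|\kappa|<\frac12$, the ratio $\cosh\kappa x/\cosh(x/2)$ has the positive Fourier transform

$$
\frac{4\pi\cos\pi\kappa\,\cosh\pi k}{\cosh2\pi k+\cos2\pi\kappa}.
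$$

For $|\kappa|=\frac12$ the ratio is constant. So the ratio, the Gaussian factor and $\operatorname{sech}$ are all positive-definite functions. By Plancherel's theorem, $\chi-Q(t)$ is a positive mixture of the exponentials $e^{-(1/8+k^2/2)t}$, and hence is log-convex. Thus $Q'/(\chi-Q)$ is non-increasing.

(3) Since $S^2=S'e^x$ and $S'$ is even, with $Y=\sqrt sz$ we have

$$
\chi=e^{-\kappa^2s/2}\,\mathbb E[S'(Y)\cosh\kappa Y],\qquad q=e^{-\kappa^2s/2}\,\mathbb E[S'(Y)\cosh((\kappa+1)Y)].
$$

Now compare $|\kappa|$ with $|\kappa+1|$.

(4) Part (3), applied to $-X$, gives $\mathbb E(1-S(X))^2\le\chi$. Hence

$$
q=1-2\chi-\mathbb E(1-S(X))^2\ge1-3\chi .
$$

As a function of $\theta$, $\chi$ is even and log-concave. It is therefore at most its value at $\kappa=\frac12$, which by the formula in (3) is at most $e^{-s/8}/4$. So $q/\chi\ge4e^{s/8}-3$. Conclude using $e^w\ge1+\max(w,w^2)$ for $w\ge0$.

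(5) Here $l\ge\frac12$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$
s\chi^2=\big(\mathbb E\,zS(\theta+\sqrt sz)\big)^2\le q-l^2\le q-\tfrac14\le q^2 .\qquad∎
$$

**Proof of Theorem 2.** Assume (AT). For fixed $x<\chi_v$, the function $\Lambda_v(x)+\alpha\Lambda_h(y)-axy$ is minimised at $y=Q_h(bx)$. The minimum vanishes at $x=0$ and has derivative $Q_v^{-1}(x)-aQ_h(bx)$. So (GS) holds if $Q_v(aQ_h(bx))\le x$ for all $x\ge0$. For this it suffices that

$$
ab\,Q_v'(ay)\,Q_h'(bx)\le1\qquad\text{whenever }y=Q_h(bx).\tag{8}
$$

By Lemma 1(2), Eq. (8) follows from (AT) if $|\kappa_v|,|\kappa_h|\le\frac12$. By Lemma 1(1), it also holds if

$$
ab\,\chi_v\chi_h\le16.\tag{9}
$$

Under (b) we have $\kappa_v,\kappa_h\ge-\frac12$, so $\chi_v\le q$ and $\chi_h\le r$ by Lemma 1(3). Then $\theta_v=\mu_v+a\chi_h/2\le s_v/2$, and likewise $\theta_h\le s_h/2$. This settles (b).

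Under (a) we have $\kappa_v,\kappa_h\ge0$. We use $a\le s_v/r$ and $b\le s_h/q$. If both $\kappa_v$ and $\kappa_h$ exceed $\frac12$, Lemma 1(4) gives $ab\chi_v\chi_h\le4$. Since (GS) is invariant under exchange of the layers, only the case $\kappa_h\le\frac12<\kappa_v$ remains.

If $a\chi_h\le1$, then by Lemma 1(1) and (2) the left side of Eq. (8) is at most

$$
abK_vK_h\,e^{y/\chi_h}(1-y/\chi_h)\le1 .
$$

If $a\chi_h>1$, then Lemma 1(4) and (5) give

$$
ab\chi_v\chi_h\le a^2b\,\chi_v\chi_h^2\le\frac{s_v^2\chi_v}{q}\cdot\frac{s_h\chi_h^2}{r^2}\le16,
$$

which is Eq. (9). ∎

Eq. (9) implies (GS) whatever the biases. As $\chi\le\frac14$, it follows that $F=\Phi^*$ for all biases when $\sqrt\alpha\,\tilde\sigma_J^2\le16$.

## 5. Behaviour of the replica-symmetric saddle-points

We next settle the uniqueness question, and show that Theorem 2 needs some restriction on the biases.

**Theorem 3.**

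1. *If $\mu_v=\mu_h=0$, there is exactly one saddle-point.*
2. *For some parameters there are several saddle-points, one of which is globally stable but has $\Phi(\omega)<F$.*
3. *For every $\delta>0$ there is a non-empty open set of parameters on which the saddle-point $\omega$ is unique and $abK_vK_h<\delta$, but $F<\Phi(\omega)$.*

Through Eq. (2), the pair $(\chi_h,r)$ determines $(\chi_v,q)$, which determines a new pair $(\chi_h,r)$. This defines a map $\mathcal T:[0,1]^2\to(0,1)^2$ whose fixed points correspond to the saddle-points. Their indices sum to one. So the saddle-point is unique if $\det(I-D\mathcal T)>0$ at every fixed point. For part (1) this is checked in Appendix B.

**Proof of (2).** Take $\alpha=1$, $\sigma_v=\sigma_h=0$, $\mu_v=\mu_h=-L$ and $b=L^4$, with $L$ large. Put $\varepsilon=e^{-L}$. Both $S(x)$ and $\ell(x)$ are at most $e^x$, while $\mathbb Ee^{X_v}=\varepsilon e^{bp/2}$ and $\mathbb Ee^{X_h}=\varepsilon e^{bl/2}$. So the right sides of Eq. (2) map $[0,2\varepsilon]^4$ into itself, and this box contains a saddle-point. It satisfies Eq. (9) and has $\Phi=O(\varepsilon)$.

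On the other hand, keeping only $n=(1,\dots,1)$ in Eq. (1) gives $F\ge-L+\mathbb E\ell(L^2z-L)\to\infty$. By Theorem 1 there must be another saddle-point. ∎

**Proof of (3).** We couple a nearly full visible layer to a very large, nearly empty hidden layer. With $\varepsilon=e^{-L}$ and $L\to\infty$, take

$$
\sigma_v=\sigma_h=0,\quad\mu_v=L,\quad b=\frac L\varepsilon,\quad\mu_h=-\frac b2,\quad a=\frac{3L}{2\chi_0},\qquad\text{where }\chi_0=\mathbb ES'\big(\sqrt b\,z-\tfrac b2\big).
$$

Consider any saddle-point. Put $\eta=\mathbb E(1-S(X_v))^2$, so that $q=1-2\chi_v-\eta$.

*Location.* We have $\kappa_h=-(1-\chi_v)/(2q)\le-\frac12$, so $r\le\chi_h$ by Lemma 1(3). Hence

$$
\theta_v\ge L+s_v/2,\qquad \chi_v,\eta\le\mathbb Ee^{-X_v}\le\varepsilon .
$$

Using $(1-\chi_v)^2=q+\chi_v^2+\eta$, for any bounded function $u$ we can write

$$
\mathbb Eu(X_h)=\frac{e^{-b/8}}{\sqrt{2\pi bq}}\exp\Big(-\frac{b(\chi_v^2+\eta)}{8q}\Big)\int u(x)\,e^{\kappa_hx-x^2/(2bq)}dx.\tag{10}
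$$

For $u=S'$, $S^2$ or $\mathcal H\circ S$, and $\kappa_h$ near $-\frac12$, the function $u(x)e^{\kappa_hx}$ decays exponentially in both directions. At $\chi_v=\eta=0$, both $u=S'$ and $u=S^2$ give $\chi_0$, by Lemma 1(3). Therefore

$$
(a\chi_h,\;s_v)=\frac{3L}2\exp\Big(-\frac{b(\chi_v^2+\eta)}{8q}\Big)\,(c_1,c_2).\tag{11}
$$

Here $c_1,c_2$ are functions of $(\chi_v,\eta)$ that equal $1$ at the origin, and whose gradients near the origin are bounded uniformly in $L$. In particular $s_v\le3L/2+o(1)$. Since $(1-S(x))^2\le e^{-7x/6}$,

$$
\eta\le\exp\big(-\tfrac76L+\tfrac7{72}s_v\big)=O(\varepsilon^{49/48}).
$$

So $b(\chi_v^2+\eta)=O(L\varepsilon^{1/48})$, and Eq. (11) gives

$$
a\chi_h=\tfrac32L+o(1),\qquad s_v=\tfrac32L+o(1),\qquad\theta_v=\tfrac74L+o(1).
$$

*Local stability.* As $K_v\le\eta$ and $K_h\le\chi_h$, we have $abK_vK_h\le(a\chi_h)(b\eta)\to0$.

*Uniqueness.* The first two derivatives of $S'$ are $O(S')$, and those of $(1-S)^2$ are $O((1-S)^2)$. So the derivatives of $\chi_v$ and $\eta$ with respect to $(a\chi_h,s_v)$ are $O(\varepsilon)$ and $O(\eta)$ respectively. The derivatives of the right side of Eq. (11) with respect to $\chi_v$ and $\eta$ are $O(L^2)$ and $O(Lb)$ respectively. Hence $D\mathcal T=O(L^2\varepsilon+Lb\eta)\to0$ at every fixed point, and there is only one.

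*Failure of (GS).* We have $\mathbb Ee^{-X_v}=(1+o(1))\varepsilon$. Tilting by $e^{-X_v}$ turns $X_v$ into a Gaussian of mean $L/4+o(1)$ and variance $O(L)$. Since $S'=e^{-x}S^2$ and $\mathcal H(S(x))\le(1+|x|)e^{-|x|}$, Eq. (6) yields

$$
\chi_v=(1+o(1))\varepsilon,\qquad\Lambda_v(\chi_v)\le\big(\tfrac12+o(1)\big)L\varepsilon .
$$

By Eqs. (6) and (10), $\alpha\Lambda_h(\chi_h)=O(\alpha\chi_h)=O(L/b)=O(\varepsilon)$. But $a\chi_v\chi_h=(\frac32+o(1))L\varepsilon$. So (GS) fails at $(x,y)=(\chi_v,\chi_h)$, and $F<\Phi(\omega)$ by Theorem 1.

For a fixed large $L$, the saddle-point is unique and non-degenerate, and the inequalities are strict. By compactness and the implicit function theorem they persist for nearby parameters, including positive $\sigma_v,\sigma_h$. ∎

The quantity shown to be negative, $\Lambda_v(\chi_v)+\alpha\Lambda_h(\chi_h)-a\chi_v\chi_h$, is twice the replica-symmetric entropy. The failure is thus an entropy crisis of the kind found in Derrida's random energy model [18].

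## 6. Fluctuations of the log partition function

**Theorem 4.** *Let $\sigma_v,\sigma_h>0$. Suppose that there is exactly one dominant saddle-point $\omega$, and that it is globally stable. Then $N^{-1}\operatorname{Var}(\log Z)\to V(\omega)>0$, and*

$$
\frac{\log Z-\mathbb E\log Z}{\sqrt N}\longrightarrow\mathcal N\big(0,V(\omega)\big)\quad\text{in distribution.}
$$

Equality in (AT) is allowed. We follow the covariance-identity approach of Chen, Dey and Panchenko [19], which requires the overlaps between two RBMs with correlated parameters.

Write $\langle\cdot\rangle$ for the Gibbs average, $\operatorname{Cov}$ for the Gibbs covariance, and $\|\cdot\|$ for the Frobenius norm. For $0\le c\le s_v$, let $\Theta_v(c)=\mathbb ES(X)S(X')$, where $X,X'$ are jointly Gaussian copies of $X_v$ with covariance $c$. Extend $\Theta_v$ as a constant beyond $s_v$, and define $\Theta_h$ likewise. By its Hermite expansion, $\Theta_v$ is positive, strictly increasing and strictly convex on $[0,s_v]$. At $s_v$ it has value $q$ and left derivative $K_v$.

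The following is proved in Appendix C.

**Proposition 2.** *Under the hypotheses of Theorem 4, $\mathbb E\|\operatorname{Cov}(n,m)\|^2=o(N^2)$. Moreover, let $\langle\cdot\rangle'$ refer to a second RBM, each of whose parameters has correlation $t\in[0,1)$ with the corresponding parameter of the first. Then $x=\langle n\rangle\cdot\langle n\rangle'/N$ and $y=\langle m\rangle\cdot\langle m\rangle'/M$ satisfy*

$$
x=\Theta_v\big(t(\sigma_v^2+ay)\big),\qquad y=\Theta_h\big(t(\sigma_h^2+bx)\big),\tag{12}
$$

*up to errors that vanish in probability.*

**Proof of Theorem 4.** Eliminating $y$ turns Eq. (12) into a fixed-point equation for a convex function on $[0,q]$. For $t<1$ this function is positive at $0$ and less than $q$ at $q$. So there is a unique solution $(q_t,r_t)$. The slope there is less than one, so the solution is smooth in $t$. By Proposition 2, $(x,y)\to(q_t,r_t)$ in probability.

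At $t=1$ the function is strictly convex and fixes $q$, where its slope is $abK_vK_h\le1$. So $q$ is its only fixed point, and $(q_t,r_t)\to(q,r)$ as $t\uparrow1$.

Regard $Y=(\log Z-\mathbb E\log Z)/\sqrt N$ as a function of a standard Gaussian vector $\mathbf g$. Put $\mathbf g_t=t\mathbf g+\sqrt{1-t^2}\,\mathbf g'$, with $\mathbf g'$ an independent copy. For $u$ with bounded derivative, the Gaussian covariance identity reads

$$
\mathbb E[Yu(Y)]=\int_0^1\mathbb E\big[u'(Y)\,\nabla Y(\mathbf g)\cdot\nabla Y(\mathbf g_t)\big]dt .
$$

The inner product equals

$$
\frac b{N^2}\sum_{i,j}\langle n_im_j\rangle\langle n_im_j\rangle'+\sigma_v^2x+\frac MN\sigma_h^2y .
$$

It is bounded, and by Proposition 2 it converges in probability to $\xi(q_t,r_t)$, where

$$
\xi(x,y)=axy+\sigma_v^2x+\alpha\sigma_h^2y.\tag{13}
$$

Put $V_0=\int_0^1\xi(q_t,r_t)\,dt>0$. Then $\mathbb E[Yu(Y)]-V_0\,\mathbb Eu'(Y)\to0$. Taking $u(Y)=Y$ gives $\mathbb EY^2\to V_0$, and Stein's lemma gives the Gaussian limit.

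It remains to identify $V_0$. Let $C_v(c)$ be the covariance of $\ell(X)$ and $\ell(X')$, so that $C_v'=\Theta_v$, and define $C_h$ likewise. By Eq. (12), the expression

$$
C_v\big(t(\sigma_v^2+ar_t)\big)+\alpha C_h\big(t(\sigma_h^2+bq_t)\big)-t\,a\,q_tr_t
$$

is stationary in $q_t$ and $r_t$. Its total derivative in $t$ is therefore $\xi(q_t,r_t)$. It vanishes at $t=0$ and tends to $V(\omega)$ as $t\uparrow1$. Hence $V_0=V(\omega)$. ∎

## 7. Discussion and Conclusions

For zero mean biases, the setting of most of the simulations in [1], the saddle-point is unique and Eq. (3) is correct if and only if (AT) holds. When (AT) holds and $\sigma_v,\sigma_h>0$, Eq. (4) is correct too. Beyond the threshold, Eq. (3) strictly overestimates $F$.

For general biases the replica prescription needs two changes. One must select among saddle-points, and one must replace (AT) by (GS). Theorem 3 shows that neither change can be avoided. Both tests involve only low-dimensional integrals.

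We have not treated the finite-size correction proposed in [1]. Our counterexample has mean biases of opposite signs, and we do not know whether (AT) can be insufficient at a dominant saddle-point when both are negative. Finally, Theorem 1 decides whether the dominant value is exact. When it is not, we have not determined whether a lower saddle-point gives $F$.

## Appendix A. The free energy at fixed occupancies

Let $\mathcal Q$ be the set of bounded, non-decreasing, right-continuous paths from $[0,1)$ to $[0,\infty)$. For $\gamma\in\mathcal Q$ and $T\ge\sup\gamma$, put $\zeta(t)=\operatorname{Leb}\{u:\gamma(u)\le t\}$. Let $\phi_\gamma$ solve the Parisi equation

$$
\partial_t\phi+\tfrac12\big(\phi_{xx}+\zeta\phi_x^2\big)=0,\qquad\phi(T,x)=\ell(x-T/2).
$$

For $0<l<1$ set $\psi_l(\gamma)=\min_\lambda\{\phi_\gamma(0,\lambda)-\lambda l\}$. This does not depend on $T$.

The centred part of the exponent in Eq. (1) has covariance $N\xi(n\cdot n'/N,\,m\cdot m'/M)+o(N)$, with $\xi$ as in Eq. (13). The $o(N)$ term does not affect the limits, by Gaussian interpolation. We use the following result.

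**Theorem A** (Boursier, Chen, Ho, Issa and Mourrat [9, Theorems 1.1 and 2.4]). *The function $\psi_l$ is concave on $\mathcal Q$. If attainable occupancies $(l_N,p_N)$ converge to $(l,p)\in[0,1]^2$, then $f_N(l_N,p_N)$ converges to a limit $f(l,p)$. For $l,p\in(0,1)$,*

$$
\begin{aligned}
f(l,p)={}&\mu_vl+\alpha\mu_hp+\tfrac12\xi(l,p)\\
&+\inf_{\pi_v,\pi_h\in\mathcal Q}\ \sup_{\gamma_v,\gamma_h\in\mathcal Q}\Big\{\psi_l(\gamma_v)+\alpha\psi_p(\gamma_h)+\tfrac12\int_0^1\big[\gamma_v\pi_v+\alpha\gamma_h\pi_h-\xi(\pi_v,\pi_h)\big]\Big\}.
\end{aligned}
$$

This is their Hopf formula at prescribed empirical measure, for two species of $\{0,1\}$ spins at $t=\frac12$. Their paths are $\gamma/2$ and $(\pi_v,\alpha\pi_h)/(1+\alpha)$. We have reversed their sign, normalised per visible unit, used counting measure, and restored the self-overlap term.

Convergence along all such sequences implies that $f$ is continuous and that the convergence is uniform. There are polynomially many occupancies, so Gaussian concentration gives $F=\max f$.

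For a constant path, $\psi_l(s)=g(l,s)-sl/2$. Also, for any $\omega$,

$$
\xi(x,y)-s_vx-\alpha s_hy=a(x-q)(y-r)-aqr .
$$

So for every $q,r\in[0,1]$, Theorem A can be rewritten as

$$
f(l,p)=\Psi(\omega)+\tfrac12\inf_{\pi_v,\pi_h}\Big\{\Delta_v(\pi_v)+\alpha\Delta_h(\pi_h)-a\int_0^1(\pi_v-q)(\pi_h-r)\Big\},\tag{A1}
$$

where

$$
\Delta_v(\pi)=\sup_{\gamma\in\mathcal Q}\Big\{2\psi_l(\gamma)-2\psi_l(s_v)+\int_0^1(\gamma-s_v)\pi\Big\},\tag{A2}
$$

and $\Delta_h$ is defined likewise.

We need two standard facts about the Parisi equation [20, 21, 11]. Our terminal condition reduces to the usual one through $\ell(x)=x/2+\log(2\cosh(x/2))$ and an affine change of variables.

First, for every adapted process $U$ with values in $[0,1]$,

$$
\phi_\gamma(0,\lambda)\ge\mathbb E\Big[\ell\Big(\lambda-\tfrac T2+W_T+\int_0^T\zeta U\,dt\Big)-\tfrac12\int_0^T\zeta U^2dt\Big].\tag{A3}
$$

Equality holds for the martingale $U_t=\phi_x(t,Y_t)$, where $dY=\zeta U\,dt+dW$ and $Y_0=\lambda$.

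Second, let $\rho(t)=\mathbb EU_t^2$ for this martingale, a continuous non-decreasing function. For paths $\gamma'\le T$ we have the first-variation formula

$$
\phi_{\gamma'}(0,\lambda)-\phi_\gamma(0,\lambda)=-\tfrac12\int_0^1\!\int_{\gamma(u)}^{\gamma'(u)}\rho(t)\,dt\,du+o\big(\|\gamma'-\gamma\|_{L^1}\big).\tag{A4}
$$

From now on, $\rho_\gamma$ denotes this function at the $\lambda$ that attains $\psi_l(\gamma)$. Apply Eq. (A4) along the segment from $\gamma$ to any $\gamma'\in\mathcal Q$. By concavity of $\psi_l$,

$$
\psi_l(\gamma')\le\psi_l(\gamma)-\tfrac12\int_0^1(\gamma'-\gamma)\,\rho_\gamma\circ\gamma .
$$

In other words:

$$
\text{for }\pi=\rho_\gamma\circ\gamma,\text{ the supremum in Eq. (A2) is attained at }\gamma.\tag{A5}
$$

**Proof of Proposition 1(1).** Let $q$ maximise $\Psi(l,p,\cdot,r)$ on $[0,1]$. Take the constant paths $\pi_v=\Gamma_l(s_v)$ and $\pi_h=\Gamma_p(s_h)$. By (A5), $\Delta_v=\Delta_h=0$. It suffices to check that $(\pi_v-q)(\pi_h-r)\ge0$, and this follows from Eq. (7):

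- If $0<q<1$, then $\pi_h=r$.
- If $q=0$, then $\pi_h\ge r$ and $\pi_v>q$.
- If $q=1$, then $\pi_h\le r$ and $\pi_v<q$. ∎

For the remaining parts, fix a saddle-point and a layer. Let $U$ and $\rho$ correspond to the constant path $s$, for which the optimal $\lambda$ is $\theta+s/2$. Then $U_t=\mathbb E[S(\theta+W_s)\mid W_t]$ for $t\le s$, and $U_{s+t}=S(X_t)$ for $t\ge0$. Hence

$$
\rho(s+t)=q+Q(t)\quad(t\ge0),\qquad 0\le q-\rho(s-t)\le Kt\quad(0\le t\le s).\tag{A6}
$$

The last bound is the conditional Gaussian Poincaré inequality, as in [12].

**Proof of Proposition 1(2).** Insert this fixed martingale, which has mean $l$, into Eq. (A3) for arbitrary $\gamma$ and $\lambda$. Using $\ell(x)\ge xU_T+\mathcal H(U_T)$ and $\mathbb EU_TU_t=\rho(t)$, we obtain

$$
\phi_\gamma(0,\lambda)-\lambda l\ge C_T+\tfrac12\int_0^T\zeta\rho\,dt .
$$

Here $C_T$ depends on neither $\gamma$ nor $\lambda$, and equality holds at $\gamma=s$, $\lambda=\theta+s/2$. Therefore

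$$
2\psi_l(\gamma)-2\psi_l(s)\ge-\int_0^1\!\int_s^{\gamma(u)}\rho(t)\,dt\,du .
$$

Extend $\Lambda$ to negative arguments by

$$
\Lambda(x)=\sup_{t\ge-s}\Big\{tx-\int_s^{s+t}(\rho-q)\Big\}\ge0 .
$$

By Eq. (A6) this agrees with the earlier definition for $x\ge0$. The maximiser over $t\in[-s,T-s]$ is a continuous non-decreasing function of $x$. Evaluating it at $x=\pi(u)-q$ therefore gives an admissible path $\gamma=s+t$ in Eq. (A2). Letting $T\to\infty$, we get $\Delta(\pi)\ge\int_0^1\Lambda(\pi-q)$.

By Eq. (A1), it remains to show that $\Lambda_v(x)+\alpha\Lambda_h(y)\ge axy$ for all $x\ge-q$ and $y\ge-r$. This is trivial if $xy\le0$, and it is (GS) if $x,y>0$.

Suppose that $x,y<0$. Put $c=aK_vy/x$ and $c'=bK_hx/y$, so that $cc'\le1$ by (AT). By Eq. (A6), $\Lambda_v(x)\ge t|x|-K_vt^2/2$ for $0\le t\le s_v$. We may take $t=a|y|\min(1,1/c)$, since $a|y|\le ar\le s_v$. This gives $\Lambda_v(x)\ge axy\,e(c)$, where

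$$
e(c)=1-\frac c2\quad(c\le1),\qquad e(c)=\frac1{2c}\quad(c\ge1).
$$

Similarly $\alpha\Lambda_h(y)\ge axy\,e(c')$. As $e$ is decreasing, $e(c)+e(c')\ge e(c)+e(1/c)=1$. ∎

**Proof of Proposition 1(3).** We use a one-step perturbation, in the spirit of Toninelli [10]. By continuity, (GS) fails at some $x<\chi_v$ and $y<\chi_h$. In the visible layer put $t=Q^{-1}(x)$ and $\gamma_\epsilon=s+t\mathbf 1_{[1-\epsilon,1)}$. Then

$$
\phi_{\gamma_\epsilon}(0,\lambda)=\frac1{1-\epsilon}\,\mathbb E_z\log\mathbb E_{z'}\Big(1+e^{\lambda+\sqrt sz+\sqrt tz'-(s+t)/2}\Big)^{1-\epsilon}.
$$

This is smooth in $(\epsilon,\lambda)$ near $\epsilon=0$, with positive second derivative in $\lambda$. So the optimal $\lambda$ is smooth in $\epsilon$, and so are the two values taken by $\pi_v=\rho_{\gamma_\epsilon}\circ\gamma_\epsilon$. By Eq. (A6),

$$
\pi_v=q+x\mathbf 1_{[1-\epsilon,1)}+O(\epsilon)\quad\text{uniformly.}
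$$

Eq. (A4), applied at the constant path, gives

$$
2\psi_l(\gamma_\epsilon)-2\psi_l(s)\le-\epsilon\Big(qt+\int_0^tQ\Big)+o(\epsilon).
$$

By (A5), it follows that $\Delta_v(\pi_v)\le\epsilon\Lambda_v(x)+o(\epsilon)$. Construct $\pi_h$ from $y$ in the same way. Then Eq. (A1) yields

$$
f(l,p)\le\Phi(\omega)+\tfrac\epsilon2\big[\Lambda_v(x)+\alpha\Lambda_h(y)-axy\big]+o(\epsilon),
$$

which is less than $\Phi(\omega)$ for small $\epsilon$. ∎

## Appendix B. Uniqueness of the saddle-point for zero mean biases

Let $\mu_v=\mu_h=0$ and fix a saddle-point. Then $\theta_v,\theta_h>0$, so each layer has $l\ge\frac12$ and $\chi\le\frac14\le q$. Consequently $\kappa_v\le\chi_h/(2r)\le\frac12$, and likewise $\kappa_h\le\frac12$.

In each layer put $d=\theta/\sqrt s$ and $w=\sqrt s\,\chi/q$. Lemma 1(5) gives $w\le1$. Since $\chi=\partial_\theta l$ decreases for $\theta\ge0$, we have $\theta\chi\le l-\frac12\le l^2/2\le q/2$. That is, $dw\le\frac12$. Using $ab\le s_vs_h/(qr)$, we obtain

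$$
d_vd_h=\frac{ab\chi_v\chi_h}{4\sqrt{s_vs_h}}\le\frac{w_vw_h}4\le\frac14,\qquad d_v^2d_h\le\frac18,\qquad d_h^2d_v\le\frac18.\tag{B1}
$$

In logarithmic coordinates, $D\mathcal T$ becomes $E_hE_v$, where $E_v$ is the Jacobian of $(\log\chi_v,\log q)$ with respect to $(\log\chi_h,\log r)$. Let primes denote $\theta$-derivatives. Since $\partial_s=\frac12\partial_\theta^2$ and $q=l-\chi$,

$$
E=\begin{pmatrix}\theta\chi'/\chi&\tau s\chi''/(2\chi)\\[2pt] \theta(\chi-\chi')/q&\tau s(\chi'-\chi'')/(2q)\end{pmatrix},\qquad \tau=1-\frac{\sigma^2}s\in(0,1].
$$

As a function of $\theta$, $\chi$ is even and log-concave. The function $e^{\theta^2/(2s)}\chi$ is a Laplace transform, so it is log-convex. Thus $-1/s\le(\log\chi)''\le0$, which gives

$$
-\kappa\le\chi'/\chi\le0,\qquad-1\le s\chi''/\chi\le d^2 .
$$

With $\kappa\le\frac12$, these imply

$$
-d^2\le E_{11}\le0,\quad-\tfrac12\le E_{12}\le\tfrac12d^2,\quad0\le E_{21}\le\tfrac32dw,\quad-\tfrac38\le E_{22}\le\tfrac12 .
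$$

By Eq. (B1),

$$
\operatorname{tr}(E_hE_v)\le d_v^2d_h^2+\tfrac34d_h^2d_v+\tfrac34d_v^2d_h+\tfrac14\le\tfrac12 .
$$

By symmetry assume $d_h\le d_v$, so that $d_h\le\frac12$. Then

$$
|\det E_h|\le\tfrac12d_h^2+\tfrac34d_h\le d_h,\qquad|\det E_v|\le\tfrac78\max(1,d_v^2).
$$

By Eq. (B1), the product of these is at most $\frac7{16}$. Hence $\det(I-D\mathcal T)\ge1-\frac12-\frac7{16}>0$. This proves Theorem 3(1). ∎

## Appendix C. Concentration of the overlaps

We prove Proposition 2. For independent Gibbs samples $(n^k,m^k)$, write $R^v_{kk'}=n^k\cdot n^{k'}/N$ and $R^h_{kk'}=m^k\cdot m^{k'}/M$.

**Step 1: differentiability of $F$.** The function $F$ is convex in $\vartheta=(\sqrt b,\mu_v,\mu_h,\sigma_v,\sigma_h)$. Let $\omega_\delta$ be a dominant saddle-point at $\vartheta+\delta$. By Theorem 1,

$$
\Phi(\vartheta+\delta,\omega_\delta)\ge F(\vartheta+\delta)\to\Phi^*(\vartheta)\quad\text{as }\delta\to0 .
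$$

So every limit point of $\omega_\delta$ is dominant at $\vartheta$, and hence $\omega_\delta\to\omega$.

We also have $\nabla_\omega\Phi(\vartheta,\omega_\delta)=O(|\delta|)$. Since $\Phi$ is real-analytic near $\omega$, the Łojasiewicz gradient inequality gives, for some $c>0$,

$$
|\Phi(\vartheta,\omega_\delta)-\Phi(\vartheta,\omega)|\le C|\nabla_\omega\Phi(\vartheta,\omega_\delta)|^{1+c}=o(|\delta|).
$$

Therefore $F(\vartheta+\delta)\le F(\vartheta)+\delta\cdot\nabla_\vartheta\Phi(\vartheta,\omega)+o(|\delta|)$. By convexity, $F$ is differentiable at $\vartheta$, with gradient

$$
\nabla_\vartheta\Phi=\big(\alpha\sqrt b\,(lp-qr),\ l,\ \alpha p,\ \sigma_v(l-q),\ \alpha\sigma_h(p-r)\big).
$$

We now use a standard consequence [22]. If the free energy concentrates and its limit is differentiable in the coefficient of one term of the exponent, then that term divided by $N$ converges in $L^1(\mathbb E\langle\cdot\rangle)$ to the derivative. Applied to $\mu_v$ and $\mu_h$, this gives $R^v_{11}\to l$ and $R^h_{11}\to p$.

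Put $D^v=R^v-q$ and $D^h=R^h-r$. Gaussian integration by parts in the other three terms gives

$$
\mathbb E\langle D^v_{12}\rangle\to0,\qquad\mathbb E\langle D^h_{12}\rangle\to0,\qquad\mathbb E\langle D^v_{12}D^h_{12}\rangle\to0 .
$$

Since $\sigma_v,\sigma_h>0$, it also gives the Ghirlanda–Guerra identities for $D\in\{D^v,D^h\}$. That is, for a bounded function $u$ of $k$ samples,

$$
k\,\mathbb E\langle uD_{1,k+1}\rangle=\sum_{k'=2}^k\mathbb E\langle uD_{1k'}\rangle+o(1).
$$

Using $k=2$ and $k=3$, for $D,D'\in\{D^v,D^h\}$ we get

$$
\mathbb E\langle D_{12}D'_{12}-2D_{12}D'_{13}+D_{12}D'_{34}\rangle=\tfrac13\,\mathbb E\langle D_{12}D'_{12}\rangle+o(1).\tag{C1}
$$

For $(D,D')=(D^v,D^h)$, the left side is $\mathbb E\|\operatorname{Cov}(n,m)\|^2/(NM)$. This proves the first claim of the proposition.

**Step 2: concentration within each layer.** Let $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ be the Gibbs measure conditioned on $n_1=0$ and on $n_1=1$. Let $\Sigma_0$ and $\Sigma_1$ be the corresponding covariance matrices of $m$. Put $\nu=\langle n_1\rangle$ and $\mathbf d=\langle m\rangle_1-\langle m\rangle_0$. Then

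$$
\operatorname{Cov}(n_1,m)=\nu(1-\nu)\mathbf d,\qquad\operatorname{Cov}(m,m)=\nu\Sigma_1+(1-\nu)\Sigma_0+\nu(1-\nu)\mathbf d\mathbf d^{\top}.\tag{C2}
$$

The measure $\langle\cdot\rangle_0$ is independent of the vector $J_1=(J_{j1})_j$, over which $\mathbb E_1$ will denote expectation. The log-odds of $\nu$ is $v_1+\log\langle e^{J_1\cdot m}\rangle_0$. It is tight, by Jensen's inequality from below and a first-moment bound from above. Step 1, symmetry between sites and the bound $|\mathbf d|^2\le M$ therefore give $\mathbb E|\mathbf d|^2=o(N)$.

The Jacobian of $\mathbf d$ with respect to $J_1$ is $\Sigma_1$. Bessel's inequality for the linear Hermite coefficients gives

$$
\mathbb E_1|\mathbf d|^2\ge\frac bN\|\mathbb E_1\Sigma_1\|^2 .
$$

With $w(m)=e^{J_1\cdot m}/\langle e^{J_1\cdot m}\rangle_0$, we have

$$
\Sigma_1=\tfrac12\big\langle w(m^1)w(m^2)\,(m^1-m^2)(m^1-m^2)^{\top}\big\rangle_0 .
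$$

Jensen's inequality gives $\mathbb E_1[w(m^1)w(m^2)]\ge e^{-bM/N}$. So $\mathbb E_1\Sigma_1\succeq e^{-bM/N}\Sigma_0\succeq0$, and hence $\mathbb E\|\Sigma_0\|^2=o(N^2)$.

Next,

$$
\|\Sigma_1\|^2=\tfrac14\Big\langle\big[(m^1-m^2)\cdot(m^3-m^4)\big]^2\prod_{k=1}^4w(m^k)\Big\rangle_0 .
$$

Since $w(m)\le e^{J_1\cdot(m-\langle m\rangle_0)}$, it follows that $\mathbb E_1\|\Sigma_1\|^2\le C\|\Sigma_0\|^2$. By Eq. (C2), $\mathbb E\|\operatorname{Cov}(m,m)\|^2=o(N^2)$. Eq. (C1) with $D=D'=D^h$ now gives $R^h_{12}\to r$ in $L^2$. In the same way, $R^v_{12}\to q$.

**Step 3: two correlated machines.** In each machine, now let $\langle\cdot\rangle_0$ denote conditioning on $A=\{n_1=n_2=0\}$, and put $\bar m=\langle m\rangle_0$. The quantity $1/\langle\mathbf 1_A\rangle$ has bounded expectation. So the hidden overlaps still converge to $p$ and $r$ under $\langle\cdot\rangle_0$. Moreover,

$$
|\bar m-\langle m\rangle|^2\le\|\operatorname{Cov}(m,m)\|/\langle\mathbf 1_A\rangle=o_P(N).
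$$

Under $\mathbb E\langle\cdot\rangle_0$ we thus have

$$
\frac{|\bar m|^2}M\to r,\qquad\frac{|m-\bar m|^2}M\to p-r,\qquad\frac{(m^1-\bar m)\cdot(m^2-\bar m)}M\to0 .
$$

Computing the first two moments over $J_1,J_2$ shows that, for $n_1,n_2\in\{0,1\}$,

$$
\big\langle e^{(n_1J_1+n_2J_2)\cdot(m-\bar m)}\big\rangle_0\to e^{(n_1+n_2)a(p-r)/2}\quad\text{in probability.}
$$

Consequently,

$$
\langle n_i\rangle=S\big(v_i+J_i\cdot\bar m+\tfrac a2(p-r)\big)+o_P(1),\qquad i=1,2 .
$$

Condition on all parameters, in both machines, that are not attached to visible sites 1 and 2. The arguments of $S$ in the two machines then form a Gaussian pair, and the pairs for $i=1,2$ are independent. Each pair has means $\theta_v$, variances $s_v+o_P(1)$ and covariance $t(\sigma_v^2+ay)+o_P(1)$. Up to $o_P(1)$, $y$ equals $\bar m\cdot\bar m'/M$, which is fixed by the conditioning. Writing $\Theta=\Theta_v(t(\sigma_v^2+ay))$, symmetry between sites gives

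$$
\mathbb E(x-\Theta)^2=\mathbb E\prod_{i=1,2}\big(\langle n_i\rangle\langle n_i\rangle'-\Theta\big)+O(1/N)\to0 .
$$

The second relation in Eq. (12) follows by exchanging the layers. ∎
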